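# LEVEL SPACING OF RANDOM MATRICES IN AN ARBITRARY SYMMETRIC SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian Hermitian matrix in a source with two eigenvalues, Brézin and Hikami found that the probability $E(s)$ of an empty interval at the closure of a gap decays like $\exp[-Cs^{8/3}]$. They proposed $\exp[-Cs^{2\beta+2}]$ for a density of states vanishing with exponent $\beta$. We consider any source whose eigenvalues come in opposite pairs, and any interval centered at the origin. We approximate $\ln E(s)$ by the double integral of an algebraic function, with an error bound uniform in the size of the matrix, the source and the interval. We then take sources made of the quantiles of a symmetric, compactly supported measure, and shrinking intervals whose mean number of levels tends to infinity. For $0<\beta<1$ the possible exponents are $1/3\le\beta<1$, and the proposed law holds for each of them with an explicit universal constant. For each $\beta>1$ we exhibit sources for which it fails: the exponent is $\beta+3$, provided the mean number of levels grows faster than the logarithm of the matrix size.

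## 1. INTRODUCTION

The probability that a long interval contains no eigenvalue is hard to extract from the correlation functions, because it is an exponentially small sum of large alternating terms. For the sine and Airy kernels its asymptotic behavior is known in detail [1,2]. Both cases obey the rule that a density of states $\rho(x)\sim|x|^\beta$ leads to

$$E(s)\sim\exp[-Cs^{2\beta+2}].\tag{1.1}$$

This rule goes back to Forrester and to Chen, Eriksen and Tracy [3].

Brézin and Hikami [4] proposed (1.1) for $H=H_0+V$, where $H_0$ is a fixed source and $V$ is Gaussian. They treated the source with eigenvalues $\pm1$, for which $\beta=1/3$ and the limiting kernel is the Pearcey kernel. From a Hamiltonian system they obtained formally $\ln E\sim-9\cdot2^{-17/3}s^{8/3}$, where $s$ is the rescaled half-length of the interval. Dai, Xu and Zhang [5] proved this by Riemann–Hilbert methods and found the next terms, down to $-\frac29\ln s$ and an undetermined constant. The thinned process is treated in [6]. All these results concern one limiting kernel. Sources with a vanishing density were studied in [7,8], where the limiting density and the local correlations are obtained in several regimes, but not the probability of a large empty interval.

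In this paper we work with finite matrices and a general symmetric source. Let $N=2n$, let $H_0$ have eigenvalues $\pm a_1,\dots,\pm a_n$ with $a_j\ge0$, and let the complex Hermitian matrix $V$ have density proportional to $\exp(-{\rm Tr}V^2/2\tau)$. We write $E(s)$ for the probability that $H$ has no eigenvalue in $[-s,s]$. Define $\eta>0$ and $\Lambda$ by

$$\eta\,m_0(\eta)=s,\qquad m_0(\zeta)=1-\sum_j\frac{2\tau}{a_j^2+\zeta^2},\qquad \Lambda=2+\frac{s\eta}{\tau}.\tag{1.2}$$

In Section 2 we define a function $\lambda(s)$ by three algebraic equations, and we set

$$F(s)=\frac1{\tau^2}\int_0^s(s-s')\lambda(s')\,ds'.\tag{1.3}$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$, $a_j$, $\tau$ and $s$,*

$$|\ln E(s)+F(s)|\le C\Lambda\ln\Lambda .\tag{1.4}$$

At the closure of a gap, $\Lambda$ is of the order of the number of levels expelled from the interval, and $F$ is of order $\Lambda^2$.

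To test (1.1) we take $\tau=1/N$ and a symmetric, compactly supported probability measure $\nu_0$. We let $a_j$ be the smallest $a$ with $\nu_0([-a,a])\ge j/n$. Let $\rho$ be the limiting density of states, and let $\tilde s=N\int_{-s}^s\rho(x)dx$.

**Theorem 2.** *Suppose that $\int_{-s}^s\rho$ is asymptotic to a positive multiple of $s^{1+\beta}$ as $s\to0$, with $0<\beta<1$. Then $\beta\ge1/3$, and every $\beta$ in $[1/3,1)$ occurs. Whenever $s\to0$ and $\tilde s\to\infty$,*

$$\ln E(s)\sim-C_\beta\,\tilde s^{\,2},\qquad C_\beta=\frac{\pi^2(1+\beta)\left(1+\frac1{4\theta_*}\right)}{8(1+2\beta)\cos^2(\pi\beta/2)\,D^{2\beta}}.\tag{1.5}$$

*Here $u=(1-\beta)/2\beta$, $\theta_*$ is the unique positive zero of $\Phi(\theta)={}_2F_1(-u,-1-u;1+u;-\theta)$, and*

$$D=b_u\sqrt{\theta_*}\,(1+\theta_*)|\Phi'(\theta_*)|,\qquad b_u=\frac{\Gamma(2u+1)}{\Gamma(u+1)\Gamma(u+2)}.$$

**Theorem 3.** *Suppose that near the origin $\nu_0$ has a density asymptotic to $c_0|a|^\beta$, with $c_0>0$ and $\beta>1$, and that $\kappa=1-\int a^{-2}d\nu_0>0$. Then $\rho(x)\sim c_0\kappa^{-1-\beta}|x|^\beta$. Whenever $s\to0$ and $\tilde s/\ln N\to\infty$,*

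$$\ln E(s)\sim-\frac{Ns^2\,\tilde s}{\kappa(\beta+2)(\beta+3)} .\tag{1.6}$$

*The exponent of $s$ is thus $\beta+3$, and (1.1) fails.*

For the source $\pm1$ we have $\Phi=1-\theta$ and $D=2$, and (1.5) reads $\ln E\sim-9\cdot2^{-17/3}N^2s^{8/3}$. This is the law of [4], now valid throughout $N^{-3/4}\ll s\ll1$.

The method is to solve exactly a Hamilton–Jacobi equation in the eigenvalues of the source, and to use the solution as an approximate martingale. That large deviations in this model obey such an equation is due to Matytsin and to Guionnet and Zeitouni [9]. The way we vary a rational curve is standard in matrix models [10]. The main new step is a bound on the remainder that holds for every configuration and does not involve $N$.

Throughout Sections 2 and 3 and Appendices A–C, $C$ denotes absolute constants.

## 2. The spectral curve of an empty interval

Put $A_j=a_j^2$. For $c>0$, $h>0$ and real $\lambda$, consider

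$$Z(w)=\frac1w+c(w-h)^2-\lambda.\tag{2.1}$$

This function is strictly convex for $w>0$, with its minimum at a point $e$. We require that $Z(e)\le0$ and that each equation $Z(w)=A_j$ have a root $w_j\in(0,e)$. We introduce the measure

$$\mu=\sum_{j=1}^n\mu_j\delta_{w_j}+\mu_0\delta_e,\qquad\mu_j=\frac1{|Z'(w_j)|},\qquad\mu_0\ge0,\quad\mu_0Z(e)=0,\tag{2.2}$$

with total mass $M$. The equations of the curve are

$$\int\frac{d\mu}{w}=\frac1{2\tau},\qquad M=\frac{s}{2\tau\sqrt c},\qquad\int w\,d\mu=hM.\tag{2.3}$$

Let $a_{\min}=\min a_j$ and

$$s_0=\sup_{0\le z<a_{\min}}z\Big(1-\sum_j\frac{2\tau}{A_j-z^2}\Big)\le a_{\min},\tag{2.4}$$

with $s_0=0$ if $a_{\min}=0$. We prove in Appendix A that (2.3) has exactly one solution for $s>s_0$, and none otherwise. This defines $\lambda(s)$ for $s>s_0$. We set $\lambda=0$ for $s\le s_0$.

We now derive inequalities satisfied by any solution. Factorize

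$$Z(w)=\frac cw(w+f)(w-e_1)(w-e_2),\qquad cfe_1e_2=1,\quad e_1+e_2-f=2h,\tag{2.5}$$

with $f>0$ and $0<e_1\le e\le e_2$. Put $p=1/e_1$, $q=1/f$ and $\ell=e_1-h$, and let $\gamma$ be the variance of $\mu/M$. This measure lives on $(0,e_1]$ and has mean $h$. Therefore

$$0\le\ell\le f/2,\qquad e_2\le e_1+f,\qquad\ell\le c^{-1/3},\qquad\gamma\le e_1\ell.\tag{2.6}$$

Since $\lambda=p+c\ell^2$ and $2c\ell\le cf\le p^2$, we obtain, using also (2.3),

$$p\le\lambda\le\tfrac32p,\qquad2c\gamma\le p,\qquad pM\le\frac1{2\tau},\qquad s^2p^2\le c\le qp^2.\tag{2.7}$$

Let $r_j=\mu_j/w_j^2$. From $-w^2Z'=1-2cw^2(w-h)$ we get $r_j-1=2c\mu_j(w_j-h)$ and $\mu_0/e^2=2c\mu_0(e-h)$. The last equation in (2.3) is therefore equivalent to

$$\int\frac{d\mu}{w^2}=n,\tag{2.8}$$

and

$$\sum_j(1-r_j)_+=\frac{\mu_0}{e^2}+\sum_j(r_j-1)_+\le2c\ell M\le\min\Big(\frac p{2\tau},\frac{c^{1/6}s}{\tau}\Big).\tag{2.9}$$

Next we define three rational functions,

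$$m(w)=2\tau\int\frac{d\mu(x)}{x-w},\qquad g=\frac{m-1}\tau,\qquad k=g-\sum_j\frac2{Z-A_j}.\tag{2.10}$$

The function $k$ is regular at each $w_j$ and bounded at infinity. By (2.3) and (2.8) it is $O(w^2)$ at the origin. Let $v_j\ge e_2$ and $-v_j'\le-f$ be the other two roots of $Z=A_j$. Partial fractions give

$$\frac{k(w)}{2w^2}=\frac{\mu_0}{e^2(e-w)}+\sum_j\left[\frac1{v_j^2Z'(v_j)(v_j-w)}+\frac1{v_j'^2|Z'(-v_j')|(v_j'+w)}\right].\tag{2.11}$$

In particular $k>0$ for $-f<w<e$, $w\ne0$.

We apply this at $w=-f/2$. Put $\zeta^2=-Z(-f/2)=c(e_1+f/2)(e_2+f/2)$, so that $\zeta^2\ge q+p/2$. For $0<x\le e_1$ we have $(e_1+f/2)/(x+f/2)\le1+2(e_1-x)/f$. Hence

$$m_0(\zeta)\le m(-f/2)\le\frac{2\tau M(1+2\ell/f)}{e_1+f/2}\le\frac{2s}{\sqrt c\,(e_1+f/2)}\le\frac{2\sqrt3\,s}{\zeta}.$$

Since $m_0$ is increasing, this forces $\zeta\le4\eta$. Thus

$$q+p/2\le16\eta^2.\tag{2.12}$$

Finally, suppose $a_1=a_{\min}<s$ and put $t=1-a_1/s$. We have $A_1=Z(w_1)\ge q(1-pw_1)^2$ and $q\ge s^2$, so $pw_1\ge t$. Since $r_1w_1\le1/2\tau$, it follows that $r_1\le p/2\tau t$. Also $1-r_1\le p/2\tau$ by (2.9). Adding the two gives $\lambda\ge p\ge\tau t$, and therefore

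$$F(s)\ge\frac{(s-a_{\min})_+^3}{6s\tau}.\tag{2.13}$$

## 3. Hamilton–Jacobi theory

We first separate even and odd functions, as is classical for the sine kernel [1]. By continuity it suffices to prove (1.4) for $0<a_1<\dots<a_n$. Let $p_\tau(a,x)$ be the heat kernel. By the Harish-Chandra–Itzykson–Zuber formula, $E(s)$ is proportional to the $N\times N$ determinant with entries $\int_{|x|>s}x^lp_\tau(\pm a_j,x)dx$, $0\le l<N$. Taking sums and differences of rows makes it block diagonal. Hence

$$E(s)=E_-(s)E_+(s),\qquad E_\pm(s)=\mathbb P_\pm(x_1>s).\tag{3.1}$$

Here $\mathbb P_\pm$ is the law on $0<x_1<\dots<x_n$ with density

$$\frac{\Delta_\pm(x)}{\Delta_\pm(a)}\det[p_\tau(a_j,x_i)\mp p_\tau(-a_j,x_i)],\qquad\Delta_-=\prod_{i<j}(x_j^2-x_i^2),\quad\Delta_+=\Delta_-\prod_ix_i.\tag{3.2}$$

The polynomials $\Delta_\pm$ are harmonic. Let $W$ be a Brownian motion in $\mathbb R^n$, started at $a$ and stopped at the first zero of $\Delta_\pm$. By the Karlin–McGregor formula [11], $\mathbb P_\pm$ is the law of $(|W_i(\tau)|)_i$ weighted by $\Delta_\pm(W(\tau))/\Delta_\pm(a)$. In the squared variables, the corresponding generator is

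$$L_\pm=\sum_i\big[2A_i\partial_i^2+(2\pm1)\partial_i\big]+\sum_{i\ne j}\frac{4A_i}{A_i-A_j}\partial_i,\qquad\partial_i=\frac\partial{\partial A_i}.\tag{3.3}$$

We shall apply it to $\exp(-S)$, where $S(a,\tau,s)=F/2$.

**Variation of the curve.** Put $\sigma=s^2$ and $\Pi=\lambda-2c\gamma$. By (2.7), $0\le\Pi\le\lambda$. As $w\to\infty$, (2.3) gives

$$\frac1m=-\frac{w-h-\gamma/w+O(w^{-2})}{2\tau M},\qquad Z=\frac\sigma{m^2}-\Pi+O(m).\tag{3.4}$$

Vary $\sigma$ and the $A_j$ at fixed $\tau$, and consider the rational differential

$$\Omega=(Z'\delta g-g'\delta Z)\,dw=(\delta g)|_Z\,dZ=-(\delta Z)|_g\,dg.$$

It is regular at $w=0$, because $g=2n/Z+O(Z^{-2})$ there. It is also regular at $e$ when $\mu_0>0$: in the local coordinate $\sqrt Z$, the simple pole of $g$ does not move and $dZ$ vanishes. At $w_j$ it has the singular part of $2\delta A_j\,dZ/(Z-A_j)^2$. At infinity, (3.4) gives $\tau\Omega=d(\delta\sigma/m+m\,\delta\Pi+O(m^2))$. These singular parts determine it:

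$$\Omega=d\Big[-\frac{w\,\delta\sigma}{2\tau^2M}+\sum_j\frac{2\mu_j\delta A_j}{w-w_j}\Big].\tag{3.5}$$

Comparing the coefficients of $1/w$ at infinity, we find

$$\sigma\partial_\sigma\Pi=c\gamma,\qquad\partial_j\Pi=-\frac{\mu_j}M,\qquad\tau\partial_\tau\Pi=\frac1{2\tau M}-2c\gamma.\tag{3.6}$$

The third relation follows from the first two. Indeed $\Pi$ is homogeneous of degree one in $(A,\tau,\sigma)$, and $\sum A_j\mu_j=\int Zd\mu=1/2\tau-M(\Pi+c\gamma)$.

Now regard $w\in(0,e)$ and $k$ as functions of $A=Z(w)$, and write $k_i=k(A_i)$. Dividing (3.5) by $dZ$ gives, at fixed $A$,

$$\partial_\sigma k(A)=-\frac{w'(A)}{2\tau^2M},\qquad\partial_jk(A)=2B(A,A_j),\tag{3.7}$$

where

$$B(A,A')=\frac{w'(A)w'(A')}{(w(A)-w(A'))^2}-\frac1{(A-A')^2}.$$

The Hamiltonian is

$$\mathcal H=\frac12\sum_iA_ik_i^2+\sum_{i,j}\frac{A_ik_i-A_jk_j}{A_i-A_j},\tag{3.8}$$

where a term with $A_i=A_j$ means $(Ak)'(A_i)$. From (2.10) and (3.7),

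$$\partial_\sigma\mathcal H=\frac14\oint\frac{dA}{2\pi i}\,g^2A\,\partial_\sigma k=-\frac1{8\tau^4M}\oint\frac{dw}{2\pi i}(m-1)^2Z .$$

The contours surround the $A_j$ and the $w_j$ respectively. The last integrand has no other finite pole, so we may evaluate the integral at infinity. With (3.4) and (3.6) we obtain

$$\partial_\sigma\mathcal H=-\frac{1-4\tau M(\Pi+c\gamma)}{8\tau^4M}=-\partial_\tau\frac\Pi{4\tau^2},\qquad\partial_\sigma\frac{k_i}2=-\partial_i\frac\Pi{4\tau^2}.\tag{3.9}$$

We extend $\Pi$, $k$, $B$ and $\mathcal H$ by zero for $s\le s_0$. Appendix A shows that the derivatives just computed exist and are continuous for all $s>0$. It also shows that $k_i$ and $\mathcal H$ tend to zero with $s$, locally uniformly.

By (3.6), $\partial_s(s\Pi)=\lambda$, so that $\partial_\sigma S=\Pi/4\tau^2$. Integrating (3.9) from $\sigma=0$ gives the Hamilton–Jacobi equations

$$\partial_iS=-k_i/2,\qquad\partial_\tau S=-\mathcal H.\tag{3.10}$$

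Write $B_i=B(A_i,A_i)$. Since $\partial_ik_i=k'(A_i)+2B_i$, equations (3.3) and (3.10) yield the exact identity

$$e^{S}(L_\pm-\partial_\tau)e^{-S}=\sum_i\Big(2A_iB_i\pm\frac{k_i}2\Big).\tag{3.11}$$

We prove in Appendix B that, for every configuration,

$$\sum_i\Big(2A_iB_i-\frac{k_i}2\Big)\le R,\qquad\sum_i\Big(2A_iB_i+\frac{k_i}2\Big)\ge-R,\qquad R(\tau)=\frac C\tau\min\Big(1,\Big(\frac{s^2}\tau\Big)^{2/3}\Big).\tag{3.12}$$

The function $R$ is integrable at large $\tau$. This is why no factor $\ln N$ appears in (1.4).

**Proof of Theorem 1.** Fix $a$, $\tau$ and $s$, and write $S_*=S(a,\tau,s)$. Put

$$d=\frac s{8\Lambda},\qquad t_1=\frac{s^2}{K\Lambda^5},$$

where $K\ge2$ is an absolute constant to be chosen.

From (2.7), (2.12), (3.6) and $s\le\eta$ we have $0\le\Pi\le C\eta^2$ and $|\partial_\sigma\partial_\tau S|\le C\eta^3/s\tau^3$. If $\tau$ is increased by at most $t_1$, then $m_0(\eta)$ decreases by at most $t_1/\tau\le s/2\eta$. So for $s'\le2s$ and $\tau\le\tau'\le\tau+t_1$, the solution of (1.2) is at most $4\eta$. In this range we therefore have

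$$S\le C\Lambda^2,\qquad|\partial_sS|\le C\Lambda^2/s,\qquad|\partial_\tau S|\le C\Lambda^3/s^2 .$$

In particular $|S(a,\tau+t_1,s')-S_*|\le C\Lambda$ for $|s'-s|\le4d$.

Apply Itô's formula to $\Delta_\pm(W(t))\exp[-S(W(t),\tau+t_1-t,s')]$ for $0\le t\le\tau$. This process is dominated by a polynomial in $\sup|W|$, so localization can be removed. Using (3.11), (3.12) and $\int_{t_1}^\infty R\le C\ln(K\Lambda)$, we get, for $|s'-s|\le4d$,

$$\mathbb E_-e^{-S(x,t_1,s')}\le K^Ce^{-S_*+C\Lambda},\qquad\mathbb E_+e^{-S(x,t_1,s')}\ge K^{-C}e^{-S_*-C\Lambda}.\tag{3.13}$$

These two bounds concern different ensembles. Appendix C connects them: $E_-\le E_+$, and for $s\le s'\le2s$,

$$\mathbb P_-\Big(x_1>s'-2d,\ \sum_j\frac{s^2}{x_j^2}\le C\Lambda\Big)\ge e^{-C\Lambda\ln\Lambda}E_+(s').\tag{3.14}$$

For the upper bound, take $s'=s$ in (3.14) and put $z=s-3d$. On the event in (3.14) we have $x_j^2-z^2\ge x_j^2d/s$. Hence, for $K$ large,

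$$z\sum_j\frac{2t_1}{x_j^2-z^2}\le\frac{Ct_1\Lambda}d\le d .$$

By (2.4) this gives $S(x,t_1,s-4d)=0$ on that event. The first inequality in (3.13), together with (3.14), now shows that $E_+(s)\le\exp(-S_*+C\Lambda\ln\Lambda)$.

For the lower bound, (2.13) shows that $S(x,t_1,s+3d)\ge K\Lambda^2/C$ when $x_1\le s+2d$. For $K$ large, these configurations contribute at most half of the lower bound in (3.13). Since $S\ge0$, we get $E_+(s+2d)\ge\exp(-S_*-C\Lambda)$. Then (3.14) gives $E_-(s)\ge\exp(-S_*-C\Lambda\ln\Lambda)$.

Since $E_-\le E_+$, both $\ln E_\pm(s)$ lie within $C\Lambda\ln\Lambda$ of $-F/2$. With (3.1), this proves (1.4). ∎

## 4. Level spacing at a zero of the density of states

We now take $\tau=1/N$. Let $\nu$ be the law of $A=a^2$ under $\nu_0$, and let $\nu_N=n^{-1}\sum\delta_{A_j}$. Our choice of quantiles gives $0\le\nu[0,A]-\nu_N[0,A]\le1/n$. Replacing $\nu$ by $\nu_N$ therefore does not increase the integral of a decreasing function, and it changes the integral of any function by at most $1/n$ times its total variation.

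By uniqueness, it is enough to exhibit one solution of (2.3). We look for one with $e_1=e_2$. Put $\theta=q/p$, which must exceed $1/2$ in order that $h>0$. Then $c=\theta p^3$ and $\lambda=p(1+1/4\theta)$. With $\xi=pw\in(0,1]$, the equation $Z=A$ and the weight $r=1/(w^2|Z'|)$ become

$$X:=\frac Ap=\frac{(1+\theta\xi)(1-\xi)^2}\xi,\qquad r=\frac1{(1-\xi)(1+\xi+2\theta\xi^2)}.\tag{4.1}$$

Equation (2.8) fixes $p^2\mu_0=\sum(1-r_j)$. The remaining conditions are

$$\int g_1d\nu_N=p,\qquad\int g_2\,d\nu_N=s\sqrt{p/\theta},\qquad\int(1-r)\,d\nu_N\ge0,\tag{4.2}$$

where

$$g_1=r\xi+1-r=\frac{\xi+2\theta\xi^2}{1+\xi+2\theta\xi^2},\qquad g_2=r\xi^2+1-r=\frac{2\theta\xi^2}{1+\xi+2\theta\xi^2}.\tag{4.3}$$

Both functions are decreasing in $A$, with values in $[0,1]$.

**Proof of Theorem 2.** Write $\int_{-s}^s\rho\sim2\rho_0s^{1+\beta}/(1+\beta)$. Let $m_*(\zeta)=1-\int d\nu/(A+\zeta^2)$, and let $\eta_*$ solve $\eta_*m_*(\eta_*)=s$. Pastur's equation [12] on the imaginary axis states that

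$$\eta_*=s+\int\frac{s\rho(x)\,dx}{x^2+s^2},\qquad\text{whence}\quad\eta_*\sim\frac{\pi\rho_0s^\beta}{\cos(\pi\beta/2)}=:\Big(\frac s\chi\Big)^\beta.\tag{4.4}$$

Therefore $m_*(\zeta)\sim\chi\zeta^{2u}$ as $\zeta\to0$. In particular $\int d\nu/A=1$, so all $A_j$ are positive, and

$$m_*(\zeta)=\zeta^2\int\frac{d\nu}{A(A+\zeta^2)} .$$

The last integral increases as $\zeta\to0$. Hence $u\le1$, that is, $\beta\ge1/3$.

Conversely, for $1/3<\beta<1$, take $\nu_0$ with density proportional to $|a|^{1/\beta}$ on $a^2\le(1+\beta)/(1-\beta)$. For $\beta=1/3$, take the source $\pm1$. In each case $\int d\nu/A=1$, and $m_*$ is asymptotic to a multiple of $\zeta^{2u}$. Karamata's Tauberian theorem for Stieltjes transforms, applied to Pastur's equation, then gives the hypothesis of the theorem.

We next find the scaling limit of (4.2). Consider the measures $p^{-1-u}d\nu/(X(1+X))$ on the compact interval $0\le X\le\infty$. For $t>0$, the integral of $t(1+X)/(X+t)$ is $p^{-u}m_*(\sqrt{tp})$, which tends to $\chi t^u$ as $p\to0$. These functions span a dense subspace of $C[0,\infty]$. So, whenever $X(1+X)\phi$ is continuous on $[0,\infty]$,

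$$p^{-1-u}\int\phi\,d\nu\to\langle\phi\rangle:=\begin{cases}\chi\,\dfrac{\sin\pi u}\pi\displaystyle\int_0^\infty\phi\,X^udX,&u<1,\\[2mm]\chi\lim_{X\to\infty}X^2\phi,&u=1.\end{cases}\tag{4.5}$$

This applies to $g_1-1/X$, $g_2$ and $1-r$, locally uniformly in $\theta$. Note also that $\int d\nu/X=p$.

For $u<1$, let $I_l$ be $\chi\sin(\pi u)/\pi$ times the Hadamard finite part of $\int_0^1\xi^{l-2}X^ud\xi$. We have $r|dX|=d\xi/\xi^2$. If we cut off the integrals at $\xi=\epsilon$, the terms $X^udX$ and $X^{u-1}dX$ produce only non-integer powers of $\epsilon$. Therefore

$$\langle1-r\rangle=-I_0,\qquad\langle g_1-1/X\rangle=I_1-I_0,\qquad\langle g_2\rangle=I_2-I_0 .$$

Euler's integral for the hypergeometric function gives

$$I_1-I_0=-(2u+1)\chi b_u\Phi(\theta),\qquad I_2=-\chi b_u\Phi'(\theta).\tag{4.6}$$

The integral $I_2$ is convergent, positive and increasing in $\theta$, and $\Phi(0)=1$. So $\Phi$ has exactly one positive zero $\theta_*$, and this zero is simple. Integrating the derivative of $\xi^{-1}(1+\theta\xi)(1-\xi)X^u$ gives

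$$(1+u)I_0+uI_1+(2u+1)\theta I_2=0 .$$

At $\theta_*$ we have $I_1=I_0$, hence $I_0=-\theta_*I_2$. Thus, at $\theta=\theta_*$,

$$\langle1-r\rangle>0,\qquad\sqrt{\theta_*}\,\langle g_2\rangle=\chi D.\tag{4.7}$$

For $u=1$ the three brackets are $\chi(2\theta-1)$, $3\chi(\theta-1)$ and $2\chi\theta$, and (4.7) holds again, with $\theta_*=1$. In both cases $\theta_*>1/2$, since $r>1$ when $\theta\le1/2$.

Put $p_0=(s/\chi D)^{2\beta}$ and let $p/p_0$ stay near one. Then $np^{1+u}$ is of order $\tilde s$ and tends to infinity. So we may replace $\nu_N$ by $\nu$ in the two equations of (4.2). In the limit they become

$$\Phi(\theta)=0,\qquad(p/p_0)^{1/2\beta}\sqrt\theta\,\langle g_2\rangle=\chi D .$$

Take a small rectangle about $(\theta,p/p_0)=(\theta_*,1)$, sufficiently narrow in $\theta$. Each limiting equation changes sign between one pair of opposite sides. The Poincaré–Miranda theorem then provides an exact solution with $\theta\to\theta_*$ and $p\sim p_0$.

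The inequality in (4.2) also holds. Indeed $r$ is the sum of $\xi/((2+2\theta)(1-\xi))$, which decreases in $A$, and a function of bounded variation. Hence $\int(1-r)d\nu_N\ge\int(1-r)d\nu-O(1/n)$, and this is positive by (4.7). We have proved that

$$\lambda(s)\sim\Big(1+\frac1{4\theta_*}\Big)\Big(\frac s{\chi D}\Big)^{2\beta}.\tag{4.8}$$

This holds along every sequence with $s\to0$ and $\tilde s\to\infty$, hence uniformly on $[\epsilon s,s]$. The rest of the integral (1.3) is negligible as $\epsilon\to0$, because

$$\int_0^{\epsilon s}\lambda\,ds'=\epsilon s\,\Pi(\epsilon s)\le\epsilon s\,\lambda(\epsilon s).\tag{4.9}$$

Thus $F\sim N^2s^2\lambda(s)/((2\beta+1)(2\beta+2))\sim C_\beta\tilde s^2$. Finally $m_0\ge m_*$, so $\eta\le\eta_*$ and $\Lambda=O(\tilde s)$. Theorem 1 now gives (1.5). ∎

Theorem 3 corresponds to the limit $\theta\to\infty$ of the same equations. It is proved in Appendix D.

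## 5. SUMMARY AND DISCUSSION

For a symmetric source and a centered interval, we have reduced $\ln E(s)$ to the algebraic equations (2.3), up to an error $O(\Lambda\ln\Lambda)$ with an absolute constant. For the sources of Theorem 2, the Gaussian law in $\tilde s$ proposed in [4] holds, with a constant that depends only on $\beta$. For the sources of Theorem 3 it fails. Formula (1.6) shows why: each expelled level costs an amount of order $Ns^2$, which is much larger than $\tilde s$ when $\beta>1$.

Theorem 1 also covers intervals of fixed length. For the source $\pm a$ with $\tau=1/N$, the function $\lambda$ does not depend on $N$, and

$$\ln E(s)=-N^2\int_0^s(s-s')\lambda(s')\,ds'+O(N\ln N).$$

For $a=0$ we have $\lambda=1$, which gives the leading term $-N^2s^2/2$ familiar from the sine kernel.

Our error term is too large to recover the logarithmic correction found in [5] for the Pearcey kernel. We have not treated sources without symmetry, nor evaluated $F$ in the marginal case $\beta=1$.

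## Appendix A: Solution of the equations of the curve

*There is no solution for $s\le s_0$.* Given a solution and $0<z<a_{\min}$, choose $w\in(\max w_j,e_1)$ with $Z(w)=z^2$. The function in (2.4) equals $z(m(w)-\tau k(w))$, which is less than $zm(w)$.

If $\mu_0=0$, then $m(w)<0$. If $\mu_0>0$, then $\ell=f/2$ and $z=(e-w)\sqrt{c(1+f/w)}$. For $x$ in the support of $\mu$ we have $(e-w)/(x-w)\le1-(e-x)/w$. Hence

$$zm(w)\le s\sqrt{1+f/w}\,(1-f/2w)\le s .$$

The supremum in (2.4) is attained, so $s_0<s$.

*Local uniqueness and persistence.* By (2.8), the equations say that

$$\Psi(P)=\int\frac{P\,d\mu}{w^2}-nP_0-\frac{P_1}{2\tau}-\frac{sP_2}{2\tau\sqrt c}$$

vanishes for every $P=P_0+P_1w+P_2w^2$. Vary $Z$ by a quadratic polynomial $T$, and put $\phi=P/w^2$. The variation of $\sum\mu_j\phi(w_j)$ is minus the sum of the residues of $m'\phi T/(2\tau Z')$ at the $w_j$. Move this contour to the zeros of $Z'$. The contribution of infinity cancels the variation of the last term of $\Psi$, and we obtain

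$$\delta\Psi(P)=\phi(e)\,\delta\mu_0-\mu_0\frac{\phi'(e)T'(e)}{Z''(e)}+\sum_{Z'(x)=0}\mathop{\rm Res}_x\frac{m'\phi T}{2\tau Z'}.\tag{A.1}$$

The zeros of $Z'$ solve $2cx^2(x-h)=1$. They are $e>h$ and a non-real pair $x_\pm$ with negative real part. For $w>0$, the numbers $(w-x_+)^{-2}$ all have imaginary parts of the same strict sign, so $m'(x_\pm)\ne0$.

On the branch $\mu_0=0$ we also have $m'(e)>0$. Then (A.1) is a diagonal, nondegenerate bilinear form in the values of $P$ and $T$ at the three zeros.

On the branch $Z(e)=0$ we have $T(e)=0$. If $P(e)=0$, the terms at $e$ in (A.1) cancel. So $\delta\Psi=0$ forces $T(x_\pm)=0$, hence $T=0$, and then $\delta\mu_0=0$.

The two branches are joined by the coordinate $t=-Z(e)-\mu_0$. At $t=0$ their Jacobians agree on the plane $\delta t=0$. They map it onto the functionals that vanish on $P_*=(w-x_+)(w-x_-)$. On either side, $\delta\Psi(P_*)$ is a strictly negative multiple of $\delta t$. Every convex combination of the two Jacobians is therefore invertible. By Clarke's inverse function theorem for Lipschitz maps [13], each solution continues in a locally unique and Lipschitz way in $(A,\tau,s)$.

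*Compactness.* Consider a sequence of solutions for which $(A,\tau,s)$ converges, with $\lim\tau>0$ and $\lim s\ge0$. We pass freely to subsequences. By (2.7) and (2.12), the quantities $p$, $q$, $\lambda$, $c$ and $ch^2\le q$ are bounded. Also $w_j\ge1/(A_j+\lambda)$ and $h\ge\min w_j$. If $c$ has a positive limit, then $M$ is bounded, and the limit is again a solution, with $s>0$.

Suppose instead that $c\to0$. Then $ch\to0$, so $Z\to1/w+\alpha$ for some $\alpha$, and $e^3\ge1/2c\to\infty$. By (2.9), $r_j\to1$ and $\mu_0/e^2\to0$. Since $r_jw_j\le1/2\tau$, we get $w_j\to1/(A_j-\alpha)\in(0,\infty)$. Now

$$\frac k2=\sum_j\Big[\frac{r_jw_jw}{w_j-w}-\frac1{Z-A_j}\Big]+\frac{\mu_0w}{e(e-w)}$$

tends to zero on small circles about these limits, and hence inside them. Therefore $k_i$, $k'(A_i)$ and $\mathcal H$ tend to zero. So does $B(A_i,A_j)$, since $B$ vanishes for a Möbius map.

If moreover $\lim s>0$, then (2.7) shows that $p$, $\lambda$, $c\gamma$ and $\Pi$ tend to zero and that $f$ is bounded. It follows that $h\sim e$, $ce^2\to\alpha=\lim q>0$, $M\to\infty$ and $\mu_0\sim M$. The first equation in (2.3) becomes

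$$\sum_j\frac{2\tau}{A_j-\alpha}+\frac s{\sqrt\alpha}=1 .$$

Hence $s\le s_0$ in the limit.

*Conclusion.* The number of solutions is thus finite and locally constant on the set $s>s_0$. This set is connected, since $s$ can always be increased beyond $a_{\min}$. At $A=0$ we must have $\mu=M\delta_{e_1}$, and the only solution is $h=1/(2\tau n)$, $\sqrt c=s/h$, $\lambda=1/h$. So there is exactly one solution whenever $s>s_0$.

At almost every point the solution is differentiable, and either $t\neq0$ or $t=dt=0$. The calculation (3.5) is valid at such points. Its results are continuous, so they hold everywhere in $s>s_0$. At the boundary of this set, and as $s\to0$, we necessarily have $c\to0$. The limits found above show that $\Pi$, $k_i$, $\mathcal H$ and the derivatives used in Section 3 all tend to zero at boundary points with $s>0$. Their extensions by zero therefore have the regularity claimed there.

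## Appendix B: Bound on the remainder

We prove (3.12), dropping the index $i$. The three roots $w,v,-v'$ of $Z=A$ satisfy $cwvv'=1$ and $w+v-v'=2h$.

*Indices with $w\ge3v/4$.* Differentiating the partial fraction expansion of $1/(Z-A)$ gives

$$B_i=\frac{\mu_i}{Z'(v)(v-w)^2}-\frac{\mu_i}{|Z'(-v')|(v'+w)^2}=\frac{\mu_i}{c(v+v')}\Big[\frac v{(v-w)^3}-\frac{v'}{(v'+w)^3}\Big].\tag{B.1}$$

The bracket is at least $64/v^2-1/w^2>0$. For $A>0$, (2.5) and $v'\ge f$ give

$$\frac{|Z'(w)|}{Z(w)}\ge\frac1{e_1-w}+\frac1{e_2-w}\ge\frac4{e_1+e_2-2w}\ge\frac4{v-w}.$$

Thus $A\mu_i\le(v-w)/4$. Keeping a single term of (2.11), and using $w^2/v^2>1/2$, we find

$$0\le2AB_i\le\frac1{2Z'(v)(v-w)}\le\frac{k_i}2.$$

These indices therefore have the favorable sign in both inequalities (3.12). Since $k_i\ge0$, it remains to bound $\sum A|B_i|$ over the other indices.

*Indices with $w<3v/4$.* Put $b=2ch$. We have

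$$\frac{Z(w)-Z(\hat w)}{w-\hat w}=-\frac{1+bw\hat w-cw\hat w(w+\hat w)}{w\hat w}.$$

The kernel $B$ is minus the mixed derivative of the logarithm of this quotient with respect to $Z(w)$ and $Z(\hat w)$. On the diagonal,

$$B_i=r^4w^6(b-3cw)^2-r^3w^4(b-4cw).\tag{B.2}$$

Here $1/r=(1-w/v)(1+w/v')$, so $r\le4$ and $rw/v'\le4$. Also $b+cw\le3cv$, so $rw^2(b+cw)\le12$. Finally (2.5) gives $A\le1/w+q(1-pw)$. Hence

$$A|B_i|\le C\omega_i\Big[\frac{\mu_i}w+q(1-pw)\mu_i\Big],\qquad\omega_i=r^2w^2(b+cw)\le48.\tag{B.3}$$

Summed over $i$, the two terms in the bracket are at most $1/2\tau$ and $qp\ell M\le pM/2\le1/4\tau$. This gives the bound $C/\tau$.

To obtain the decay at large $\tau$, note that $\omega_i\le4\mu_i\cdot3ce_1\le12cM/p$. So the second term in (B.3) contributes at most $CcM^2$.

The first term is $r^3w^3(b+cw)$, and $b+cw\le3cw+2c(h-w)_+$. Since $r^3w^4\le4\mu_i^2$, the part $3cw$ also contributes at most $CcM^2$. For the other part, we use $rw\le1/2\tau$ and $(rw)^2\le4M$, which give

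$$r^3w^3\le4\mu_i\,rw\le C\mu_i(M/\tau)^{1/3}.$$

Moreover $\int(h-w)_+d\mu=\int(w-h)_+d\mu\le\ell M\le c^{-1/3}M$. Altogether,

$$\sum A|B_i|\le CcM^2+C(cM^2)^{2/3}\tau^{-1/3}.$$

Since $cM^2=s^2/4\tau^2$, this completes the proof of (3.12).

## Appendix C: Comparison of the even and odd ensembles

*The number of levels near the origin.* For a configuration $x$, put $\phi_l=\sum_j(x_j^2+\zeta^2)^{-l}$ and $G(\zeta)=2\zeta\phi_1$. For $t\ge0$, let $\zeta$ solve $\zeta=s+tG(\zeta)$, and define $U(x,t)=sG(\zeta)$. This function is smooth and bounded. It satisfies $U\le s\zeta/t$, and in particular $U(a,\tau)\le\Lambda$.

Write primes for $\zeta$-derivatives, and put $G_i=\partial G/\partial x_i$ and

$$J=1-tG'=s/\zeta+4t\zeta^2\phi_2 .$$

At fixed $\zeta$, (3.3) gives $L_+G=GG'-2\zeta\phi_2$. Implicit differentiation then yields $\partial U/\partial x_i=sG_i/J$ and

$$\frac1s(L_+-\partial_t)U=-\frac{2\zeta\phi_2}J+\frac t{J^2}\sum_iG_iG_i'+\frac{t^2G''}{2J^3}\sum_iG_i^2.\tag{C.1}$$

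Direct differentiation shows that $|G_i'|\le3|G_i|/\zeta$, $|G''|\le12\zeta\phi_2$ and $\sum G_i^2\le4\phi_2$. Hence $(L_+-\partial_t)U\le5|\nabla U|^2/U$. Since $J\ge s/\zeta$ and $J^2\ge16st\zeta\phi_2$, we also have

$$|\nabla U|^2\le\min\Big(\frac{2U}{s^2},\frac{s^2}{4t^2U}\Big).$$

Consequently

$$(L_+-\partial_t)U^3\le18U|\nabla U|^2\le C(1+U^3)\min(s^{-2},s^2t^{-2}).$$

The last factor has integral $2$ over $t>0$. Itô's formula, used as in Section 3, gives $\mathbb E_+U(x,0)^3\le C\Lambda^3$. So the decreasing event

$$\mathcal A=\Big\{\sum_j\frac{2s^2}{x_j^2+s^2}\le C\Lambda\Big\}$$

has $\mathbb P_+$-probability at least $1/2$.

We now use the FKG inequality [14]: if a density satisfies $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$, then increasing events are positively correlated. Sample $W$ at finitely many times, require $0<W_1<\dots<W_n$ at these times, and weight by $\Delta_+(W(\tau))$. Each factor of the resulting density satisfies this condition. Refining the times gives the correlation inequality for $\mathbb P_+$. Applied to the increasing events $\{x_1>s'\}$ and $\mathcal A$ (the latter is a sublevel set of a function decreasing in each $x_j$, so it is preserved when the $x_j$ increase), it gives

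$$\mathbb P_+(\{x_1>s'\}\cap\mathcal A)\ge\tfrac12E_+(s').\tag{C.2}$$

*Interlacing.* We use a coupling of the kind known for Brownian motions with a wall [15]. On $0<y_1<x_1<\dots<y_n<x_n$, take the probability density proportional to

$$\det[\cosh(a_jy_i/\tau)]\ \Delta_+(x)\prod_i\exp(-x_i^2/2\tau).\tag{C.3}$$

Integrating each $y_i$ turns $\cosh$ into $\sinh$, so $x$ has law $\mathbb P_+$. Integrating each $x_i$ turns the last two factors into a multiple of $\Delta_-(y)\prod\exp(-y_i^2/2\tau)$, so $y$ has law $\mathbb P_-$. In particular $E_-\le E_+$.

By the Cauchy–Binet formula, $\det[\cosh(a_jy_i/\tau)]/\Delta_-(y)$ is a series of Schur polynomials in the $y_i^2$ with nonnegative coefficients. Given all the other variables, the density of $y_1$ on $(0,x_1)$ is therefore proportional to $\psi(y)Y(y)$, where $\psi$ is positive and nondecreasing and

$$Y(y)=\prod_{j\ge2}(1-y^2/y_j^2).$$

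On the event in (C.2) we have $y_j>x_{j-1}>s'$ for $j\ge2$, and $\sum_{j\ge2}s^2/y_j^2\le C\Lambda$. Each factor of $Y(s'-d)$ is at least $d/2s=1/16\Lambda$. Hence $Y(s'-d)\ge\exp(-C\Lambda\ln\Lambda)$.

The interval $(0,s'-2d)$ has weight at most $2s\,\psi(s'-2d)$. The interval $(s'-2d,s'-d)$ has weight at least $d\,Y(s'-d)\psi(s'-2d)$. So $y_1>s'-2d$ has conditional probability at least $\exp(-C\Lambda\ln\Lambda)$. In that case $s^2/y_1^2\le4$ as well. This proves (3.14).

## Appendix D: Sources with $\beta>1$

We prove Theorem 3, beginning with the density. For even integer $\beta$, the persistence of the exponent is proved in [7]. Biane's description [12] of $\rho$ is

$$\rho(\psi(x))=\frac{v(x)}\pi,\qquad\psi(x)=x+\int\frac{(x-a)\,d\nu_0}{(x-a)^2+v(x)^2},$$

where $v(x)$ is the infimum of the $v>0$ for which $\int d\nu_0/((x-a)^2+v^2)\le1$.

Let $x\to0$ with $v=t|x|^\beta$, and split the integrals at $|a-x|=|x|/2$. In the last integral, the near part tends to $\pi c_0/t$. The far part, where $|a-x|\ge|a|/3$, tends to $1-\kappa$ by dominated convergence. So $v(x)\sim\pi c_0|x|^\beta/\kappa$.

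In $\psi$, the near part is $O(|x|^\beta\ln(1/|x|))$. To the integrand of the far part we add $1/a$, whose integral there is $O(|x|^\beta)$ by symmetry. After division by $x$, the new integrand is $O(a^{-2})$ and tends to $-a^{-2}$. So $\psi(x)\sim\kappa x$, and the formula for $\rho$ follows.

Now put $q_0=(s/\kappa)^2$ and $p_0=\nu[0,q_0]/\kappa\sim\tilde s/N\kappa$. Let $q/q_0$ and $p/p_0$ stay near one. Then $\theta\to\infty$ and $np\to\infty$. By (4.1),

$$y:=A/q=(1+1/\theta\xi)(1-\xi)^2 .$$

For $y<1$ we have $\xi\ge1-\sqrt y$, so $g_2\to1$. For $y>1$ we have $\xi\le p/(A-q)$, so $g_2\to0$, and $g_2\le8pq/A^2$ when $y\ge2$.

The difference $g_1-g_2=\xi/(1+\xi+2\theta\xi^2)$ is at most $\theta^{-1/2}$ everywhere, and at most $2p/A$ when $y\ge2$. At fixed $A>0$ it is asymptotic to $p/A$. Since $\int d\nu/A=1-\kappa$ is finite, dominated convergence gives

$$\int g_2\,d\nu_N=\nu[0,q]+o(p_0),\qquad\int(g_1-g_2)\,d\nu_N=(1-\kappa)p+o(p_0).\tag{D.1}$$

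Next, $1-\xi\ge\frac12\min(1,\sqrt y)$ for $\theta\ge1$. Therefore

$$1-r=g_2-\frac{g_2}{2\theta(1-\xi)}\ge g_2-\frac1\theta\big(g_2+y^{-1/2}1_{y\le1}\big).$$

The subtracted function is decreasing in $A$ and has integral $o(p_0)$. So the inequality in (4.2) holds.

With $T=\nu[0,q]/\kappa p$, the two equations in (4.2) read

$$T=1+o(1),\qquad T\sqrt{q/q_0}=1+o(1).$$

The Poincaré–Miranda theorem in the variables $(T,q/q_0)$ gives a solution with $q\sim q_0$ and $p\sim p_0$. Thus $\lambda\sim\tilde s/N\kappa$, which is asymptotically proportional to $s^{1+\beta}$. Integrating with the help of (4.9), we obtain

$$F\sim\frac{Ns^2\tilde s}{\kappa(\beta+2)(\beta+3)} .$$

Finally $m_0\ge\kappa$, so $\Lambda\le2+Ns^2/\kappa$. Since $Ns^2\to\infty$ and $\tilde s/\ln N\to\infty$, we have $\Lambda\ln\Lambda=o(F)$. Theorem 1 now gives (1.6). ∎

## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier (2004).

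[2] I. Krasovsky, Int. Math. Res. Not. (2004) 1249; T. Ehrhardt, Commun. Math. Phys. 262 (2006) 317; P. Deift, A. Its and I. Krasovsky, Commun. Math. Phys. 278 (2008) 643.

[3] P. J. Forrester, Nucl. Phys. B 402 (1993) 709; Y. Chen, K. J. Eriksen and C. A. Tracy, J. Phys. A 28 (1995) L207.

[4] E. Brézin and S. Hikami, *Level spacing of random matrices in an external source*, Phys. Rev. E 58 (1998) 7176; see also Phys. Rev. E 57 (1998) 4140.

[5] D. Dai, S.-X. Xu and L. Zhang, *Asymptotics of Fredholm determinant associated with the Pearcey kernel*, arXiv:2002.06370.

[6] D. Dai, S.-X. Xu and L. Zhang, arXiv:2007.12691; C. Charlier and P. Moreillon, arXiv:2107.01859.

[7] T. Claeys, A. B. J. Kuijlaars, K. Liechty and D. Wang, *Propagation of singular behavior for Gaussian perturbations of random matrices*, arXiv:1608.05870.

[8] T. Claeys, T. Neuschel and M. Venker, *Critical behavior of non-intersecting Brownian motions*, arXiv:1912.02142.

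[9] A. Matytsin, Nucl. Phys. B 411 (1994) 805; A. Guionnet and O. Zeitouni, J. Funct. Anal. 188 (2002) 461.

[10] B. Eynard and N. Orantin, Commun. Number Theory Phys. 1 (2007) 347.

[11] S. Karlin and J. McGregor, Pacific J. Math. 9 (1959) 1141; D. J. Grabiner, Ann. Inst. H. Poincaré Probab. Statist. 35 (1999) 177.

[12] L. A. Pastur, Theor. Math. Phys. 10 (1972) 67; P. Biane, Indiana Univ. Math. J. 46 (1997) 705.

[13] F. H. Clarke, Pacific J. Math. 64 (1976) 97.

[14] S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.

[15] A. Borodin, P. L. Ferrari, M. Prähofer, T. Sasamoto and J. Warren, Electron. Commun. Probab. 14 (2009) 486.
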